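# Randomly Lifted Perturb-and-MAP for CRF Learning with Arbitrarily Small Entropy Error per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual methods for learning conditional random fields (CRFs) relax the marginal polytope and replace the Shannon entropy by a surrogate. We show that the second error can be made arbitrarily small per node without introducing any new kind of interaction. Given a model with $n$ nodes and $k$ labels, we glue $T(k,\varepsilon)$ copies of it at random and add Gumbel noise to the node potentials. For every model, hard constraints included, the expected MAP value of this lift lies between $\log Z$ and $\log Z+\varepsilon n$.

Consequently, for fixed $k$ and any family of interactions combined with arbitrary node potentials, polynomial-time MAP guarantees that preserve the node potentials carry over to the log-partition function, up to $\varepsilon n$. For Potts models this approximates $\log Z$ up to $\varepsilon n$ and a factor 2 in the couplings. Maximum likelihood learning reduces, up to $\varepsilon$ per node, to max-margin learning with a random node loss. The constant $T$ is independent of the model, but doubly exponential in $\varepsilon^{-1}\log k\log(k/\varepsilon)$.

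## 1 Introduction

The likelihood of a graphical model contains the log-partition function, whose variational form involves two intractable objects: the marginal polytope and the entropy. Max-margin learning and MAP inference involve only the first. For MAP inference there are approximation guarantees that hold on all graphs, several of them optimal under standard conjectures. Much less is known once the entropy is present.

Hu and Obozinski (2018) treat both regimes in one dual objective, which they optimize by clique-wise updates. They use the local polytope in place of the marginal polytope and a quadratic Gini term in place of the entropy. Their analysis concerns the surrogate problem. The Gini term can misestimate the log-partition function by a constant per node even on a graph without edges, so this analysis does not control the likelihood. This leaves open whether the entropy is an obstacle in its own right.

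We prove that it is not, at any fixed accuracy per node. The objective of Hu and Obozinski contains a linear loss term, inherited from max-margin learning. On a random lift of the graph, a linear loss supported on the nodes can play the role of the entropy:

- Every distribution can be encoded as a labeling of the lift whose expected loss is its entropy.
- Every procedure that labels the lift yields a distribution whose entropy is at least its expected loss minus $\varepsilon n$.

The second statement is our main technical result. It assumes nothing about the procedure, so it applies to approximate MAP solvers and to rounding schemes.

Section 3 sets up CRF learning, Section 4 defines the lift, and Section 5 gives the algorithms. The guarantees are stated in Section 6 and proved in the appendices. The constants are too large for direct use, and we report no experiments.

## 2 Related Work

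Concave entropy surrogates give convex upper bounds on the log-partition function (Wainwright et al., 2005; Globerson and Jaakkola, 2007). Error $\varepsilon n$ is known for convex hierarchies on dense and low threshold rank Ising models (Risteski, 2016). Li and Risteski (2016) bound the entropy of Goemans–Williamson type rounding and deduce multiplicative approximations of $\log Z$ for Ising models. For log-supermodular weights, Liu and Yin (2026) reach the much finer goal of fixed relative error in $Z$, in time $\exp(\tilde O(n^{1/3}))$. Our result has coarser accuracy and no restriction on the potentials.

Counting reduces to optimization by hashing (Stockmeyer, 1983; Ermon et al., 2013). These reductions add parity constraints, so a MAP guarantee for the original potentials no longer applies.

Perturb-and-MAP methods keep the potentials (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012; Shpakova and Bach, 2016), as does the random weighting method of Barvinok and Samorodnitsky (2007). With node perturbations on one copy of the model, they can overestimate $\log Z$ by order $n$.

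The closest work is that of Hazan and Jaakkola (2012). They express $\log Z$ exactly by $n$ alternations of expectation and maximization, and our Lemma 1 is their identity placed on a tree. They also propose a MAP problem on copies of the model, which has exponential size and which they shrink heuristically. We show that, with randomly drawn blocks, a number of copies independent of $n$ suffices.

Scenario trees come from stochastic programming (Shapiro, 2006), where Cetin et al. (2025) obtain horizon-free algorithms for linear packing programs. Our proof borrows the telescoping idea of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and the control of overfitting by mutual information (Russo and Zou, 2016).

## 3 CRF Learning

Let $V=[n]$ be the nodes, $[k]$ the labels with $k\ge2$, and $\mathcal C$ the cliques, including the nodes. A model is a score $\theta(y)=\sum_{c\in\mathcal C}\theta_c(y_c)$. Its log-partition function is $F(\theta)=\log\sum_y e^{\theta(y)}$ and its distribution is $p_\theta=e^{\theta-F(\theta)}$. For every distribution $q$,

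$$\mathbb E_q\theta+H(q)=F(\theta)-\mathrm{KL}(q\,\|\,p_\theta).\tag{1}$$

The *marginal polytope* $\mathcal M$ consists of the clique marginals of distributions on $[k]^n$. We write $H_{\rm Shannon}(\mu)$ for the largest entropy of a distribution with marginals $\mu\in\mathcal M$. The *local polytope* $\mathcal L\supseteq\mathcal M$ consists of the families of clique distributions $\mu_c$ that agree with the node distributions $\mu_i$.

We view the training set as one graph with observed labeling $y^\star$, and absorb the inputs into the features, so that $\theta_w(y)=\sum_c\langle w,\phi_c(y_c)\rangle$. Given $\lambda>0$ and a nonempty closed convex set $\mathcal W$, the learning problem is

$$\min_{w\in\mathcal W}\;P(w):=\frac{F(\theta_w)-\theta_w(y^\star)}{n}+\frac\lambda2\|w\|^2.\tag{2}$$

We set $R=\frac1n\sum_c\max_{y_c}\|\phi_c(y_c)-\phi_c(y_c^\star)\|$.

## 4 Lifted Formulations

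### 4.1 A random lift

Fix $\varepsilon\in(0,1]$ and put

$$\Lambda=\Big\lceil\log\frac{5k}{\varepsilon}\Big\rceil,\qquad r=\Big\lceil\frac{5\log k}{\varepsilon}\Big\rceil,\qquad \eta=\frac{\varepsilon}{20\Lambda}.$$

Let $K$ and then $M$ be the least powers of two such that

$$K\ge\Big(\frac{10k\Lambda}{\varepsilon}\Big)^{r},\qquad M\ge\frac{10K\log k}{\varepsilon\eta}.\tag{3}$$

Finally let $\beta=\Lambda/K$ and $T=M^{K+1}$. Then $\log\log T=O(\varepsilon^{-1}\log k\,\log(k/\varepsilon))$.

**Definition 1 (Lift).** Take the complete $M$-ary tree of depth $K+1$. Each non-root vertex $u$ receives a *mark* $\omega_u=(b_{u,i},g_{u,i})_{i\in V}$, and all entries of all marks are independent:

- the bit $b_{u,i}$ is Bernoulli$(\beta)$ at depths $1,\dots,K$ and equals 1 at depth $K+1$;
- the vector $g_{u,i}\in\mathbb R^k$ has independent standard Gumbel entries, centered to have mean zero.

Vertex $u$ *owns* node $i$ if it is the first vertex on the path from the root to $u$ whose bit for $i$ equals 1. The lifted nodes are the pairs $(u,i)$ such that $u$ owns $i$.

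Along the path to a leaf $s$, every node has exactly one owner. The corresponding $n$ lifted nodes form *copy* $s$, on which we place a copy of every clique of size at least two.

The lift thus consists of $T$ copies of the graph that share some of their nodes. Its construction does not depend on $\theta$.

### 4.2 Lifted objectives

For a labeling $z$ of the lifted nodes, let $z^s\in[k]^n$ be its restriction to copy $s$. Let $g^s_i$ be the Gumbel vector of node $i$ in that copy. Define

$$\bar\theta(z)=\frac1T\sum_s\theta(z^s),\qquad \ell(z)=\frac1T\sum_s\sum_{i\in V}g^s_i(z^s_i),\qquad \hat F(\theta)=\max_z\;\bar\theta(z)+\ell(z).$$

This is an ordinary MAP problem. Its interactions are those of $\theta$ with weight $1/T$. A lifted node $(u,i)$ at depth $t$ has potential $M^{-t}(\theta_i+g_{u,i})$.

Let $\tilde{\mathcal L}$ be the local polytope of the lift. For $\nu\in\tilde{\mathcal L}$, let $\bar\nu\in\mathcal L$ be the average of its restrictions to the copies. Extending $\ell$ linearly to node marginals, we define

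$$\hat F_{\mathcal L}(\theta)=\max_{\nu\in\tilde{\mathcal L}}\;\langle\theta,\bar\nu\rangle+\ell(\nu).$$

### 4.3 The induced entropy surrogate

For $\mu\in\mathcal L$, let

$$H_{\rm Lift}(\mu)=\sup\{\mathbb E\,\ell(\nu):\ \mathbb E\,\bar\nu=\mu\},$$

where $\nu\in\tilde{\mathcal L}$ may depend on the marks. Placing $\mu$ on every copy is feasible. Convex combinations of feasible choices show that $H_{\rm Lift}$ is concave, and by construction

$$\mathbb E\hat F_{\mathcal L}(\theta)=\sup_{\mu\in\mathcal L}\;\langle\theta,\mu\rangle+H_{\rm Lift}(\mu).$$

## 5 Algorithm

**Algorithm 1** (Lifted perturb-and-MAP)

1. Draw the marks.
2. Run an exact or approximate MAP solver on $\bar\theta+\ell$ to obtain $z$.
3. Draw a leaf $s$ uniformly and output $Y=z^s$.

**Algorithm 2** (Learning)

1. Draw $N$ independent lifts, with objectives $\hat F^1,\dots,\hat F^N$.
2. Output

$$\hat w=\arg\min_{w\in\mathcal W}\;\frac1N\sum_{j=1}^N\frac{\hat F^j(\theta_w)-\theta_w(y^\star)}{n}+\frac\lambda2\|w\|^2.\tag{4}$$

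The *relaxed version* uses $\hat F^j_{\mathcal L}$ in place of $\hat F^j$.

Problem (4) is a structured SVM on the lifts. Its ground truth is $y^\star$ on every copy, and its loss is $\ell$, which may take either sign. For polyhedral $\mathcal W$ the relaxed version is a convex quadratic program. Up to scaling and the constraint $w\in\mathcal W$, it is the zero-temperature case of the relaxed primal of Hu and Obozinski (2018).

## 6 Approximation Analysis

### 6.1 The node loss measures entropy

A *labeling rule* is any random labeling $z$ of the lift. It may depend on all marks and on extra randomness. Its *output* is $Y=z^s$, where the leaf $s$ is uniform and independent of the marks and of $z$. The entropy $H(Y)$ refers to the unconditional law of $Y$.

**Lemma 1.** *For every distribution $p$ on $[k]^n$, some labeling rule has output law $p$ and $\mathbb E\,\ell(z)=H(p)$.*

**Lemma 2.** *Every labeling rule satisfies $\mathbb E\,\ell(z)\le H(Y)+\varepsilon n$.*

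**Theorem 1.** *For every $n$ and every $\theta:[k]^n\to\mathbb R\cup\{-\infty\}$ that is finite somewhere,*

$$F(\theta)\le\mathbb E\hat F(\theta)\le F(\theta)+\varepsilon n.$$

*With an exact MAP solver, the output law $q$ of Algorithm 1 satisfies $\mathrm{KL}(q\|p_\theta)\le\varepsilon n$.*

### 6.2 Transfer of MAP guarantees

Fix $k$. A *family* is a set of pairs $(f,f')$ of clique potentials of equal arity, with values in $\mathbb Q\cup\{-\infty\}$. An *instance* consists of any hypergraph, arbitrary rational node potentials $h_i$, and, for each hyperedge, a pair from the family and a rational weight $J_c>0$. It defines

$$\theta=\sum_ih_i+\sum_cJ_cf_c,\qquad \theta'=\sum_ih_i+\sum_cJ_cf'_c.$$

We assume that $\theta$ is finite somewhere. The difference between $f$ and $f'$ is the allowed approximation, and exact inference is the case $f'=f$.

**Theorem 2.** *For every family, the following are equivalent.*

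1. *A randomized polynomial-time algorithm, given an instance and a rational $\delta>0$, outputs $y$ with $\mathbb E\,\theta'(y)\ge\max\theta-\delta$.*
2. *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm, given an instance, outputs $Y$ with $\mathbb E\,\theta'(Y)+H(Y)\ge F(\theta)-\varepsilon n$.*

*The second algorithm calls the first once, on a hypergraph larger by a factor that depends only on $k$ and $\varepsilon$.*

*Moreover, suppose a number in $[\max\theta,\max\theta']$ can be computed in polynomial time. Then, for fixed $\varepsilon$, a number in $[F(\theta)-\varepsilon n,\;F(\theta')+\varepsilon n]$ can be computed in polynomial time with probability at least $3/4$.*

### 6.3 Results for the local polytope

A set of nonnegative clique costs has *rounding factor* $\kappa\ge1$ if the following holds on every hypergraph carrying costs $d_c$ from the set. Each $\mu\in\mathcal L$ admits a random labeling $y$ with $y_i\sim\mu_i$ for all $i$ and $\mathbb E\,d_c(y_c)\le\kappa\langle d_c,\mu_c\rangle$ for all hyperedges $c$. For weights $J_c\ge0$, write

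$$\theta=\sum_ih_i-\sum_cJ_cd_c,\qquad\theta^\kappa=\sum_ih_i-\frac1\kappa\sum_cJ_cd_c.$$

**Proposition 1.** *We have $H_{\rm Lift}\ge H_{\rm Shannon}$ on $\mathcal M$. If the costs have rounding factor $\kappa$, then every $\mu\in\mathcal L$ admits a distribution $q$ with*

$$q_i=\mu_i,\qquad\mathbb E_qd_c\le\kappa\langle d_c,\mu_c\rangle,\qquad H(q)\ge H_{\rm Lift}(\mu)-\varepsilon n.$$

*In that case $F(\theta)\le\mathbb E\hat F_{\mathcal L}(\theta)\le F(\theta^\kappa)+\varepsilon n$.*

The Potts cost $\mathbf 1\{y_i\ne y_j\}$ has rounding factor 2 (Kleinberg and Tardos, 2002). Every metric on $[k]$ has rounding factor $O(\log k)$, by their rounding for tree metrics and the embedding of Fakcharoenphol et al. (2004). Both roundings are efficient.

**Corollary 1.** *Fix $k$ and $\varepsilon$, and consider Potts models with arbitrary graph, node potentials and couplings $J_{ij}\ge0$. With $\kappa=2$, one can in randomized polynomial time*

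- *sample $Y$ with $\mathbb E\,\theta^\kappa(Y)+H(Y)\ge F(\theta)-\varepsilon n$;*
- *compute, with probability at least $3/4$, a number in $[F(\theta)-\varepsilon n,\;F(\theta^\kappa)+\varepsilon n]$.*

*The same holds for every rational metric cost with $\kappa=O(\log k)$. Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the Potts sampling guarantee is impossible for any fixed $\kappa\in[1,2-2/k)$.*

### 6.4 Guarantees for learning

**Theorem 3.** *(a) For arbitrary features, Algorithm 2 satisfies*

$$\mathbb E\,P(\hat w)\le\min_{w\in\mathcal W}P(w)+\varepsilon+\frac{2R^2}{\lambda N}.$$

*(b) Let $\mathcal W=\{(w_1,w_2):w_2\ge0\}$ and*

$$\theta_w(y)=\sum_i\langle w_1,\psi_i(y_i)\rangle-\sum_{|c|\ge2}\langle w_2,\psi_c\rangle\,d_c(y_c),$$

*where $\psi_c\ge0$ for $|c|\ge2$ and the costs have rounding factor $\kappa$. Then, for every $w\in\mathcal W$, the relaxed version satisfies*

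$$\mathbb E\,P(\hat w)\le P(w)+\frac{\kappa-1}{n}\sum_{|c|\ge2}\langle w_2,\psi_c\rangle d_c(y^\star_c)+(\kappa^2-1)\frac\lambda2\|w_2\|^2+\varepsilon+\frac{2R^2}{\lambda N}.$$

Both bounds concern the exact objective (2). For a Potts segmentation model, the sum in (b) runs only over the edges on the boundary of the ground-truth segmentation.

To use clique-wise proximal updates, one may add Gini terms of total weight at most $\varepsilon n$ to each lift. The bound in (b) then holds with $2\varepsilon$ in place of $\varepsilon$.

### 6.5 Discussion

The pinning lemma does not give Lemma 2 directly. It concerns a distribution fixed before the random blocks are drawn, whereas a solver sees the blocks and can correlate the labels inside them. Our argument uses the fact that the owned labels are fixed at each stage. Independent continuations of the output agree on those labels, so they reveal information about which nodes were owned. That information is bounded by the entropy of the output.

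Arbitrary node potentials are needed in Theorem 2. For the uniform distribution on independent sets, MAP inference is trivial. Yet on 6-regular graphs, $\log Z$ cannot be approximated within $cn$ in polynomial time, for some $c>0$, unless $\mathrm{NP}=\mathrm{RP}$ (Sly and Sun, 2014).

The lift need not preserve planarity. Theorem 2 therefore transfers guarantees that come from the potentials and hold on all graphs.

## 7 Conclusion

Up to $\varepsilon n$, the Shannon entropy is an expected linear node loss on a lift that is a constant factor larger than the graph. Approximating the log-partition function to this accuracy is therefore no harder than MAP inference with the same interactions and arbitrary node potentials. The main open question is how far $T$ can be reduced, and whether small lifts already improve on the surrogates used in practice.

---

# Supplementary Material

## A Standard Facts and Proof of Lemma 1

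**Fact 1 (Gumbel variables).** Let $g$ have $k$ independent centered Gumbel entries, and let $\rho\in\mathbb R_+^k$ have sum $S>0$. Then $\max_a\{g(a)+\log\rho(a)\}-\log S$ is a centered Gumbel variable, and the maximizer $a^*$ has law $\rho/S$. In particular, if $S=1$, then $\mathbb E\,g(a^*)=H(\rho)$.

A centered Gumbel variable $G$ has $\mathbb E\,G^2=\pi^2/6$. For $0\le x\le1/2$, it satisfies

$$\log\mathbb E\,e^{xG}=\sum_{j\ge2}\frac{\zeta(j)x^j}{j}\le2x^2.$$

**Fact 2 (Entropy inequality).** Let $\omega$ have law $Q$ and let $X$ be any random element. Let $\varphi$ take values in $[-\infty,\infty)$. Whenever the expectations are defined,

$$\mathbb E\,\varphi(\omega,X)\le I(\omega;X)+\mathbb E\log\int e^{\varphi(\omega',X)}\,Q(d\omega').$$

This is the Donsker–Varadhan inequality, applied conditionally on $X$.

**Proof of Lemma 1.** Label the tree from the root down. At vertex $u$, visit the nodes it owns in increasing order. For such a node $i$, let $\rho$ be the conditional law of label $i$ under $p$, given the labels already assigned at $u$ and its ancestors. Assign the label $\arg\max_a\{g_{u,i}(a)+\log\rho(a)\}$.

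Fix a leaf $s$ and condition on all bits. The nodes of copy $s$ are then labeled in a fixed order, each with a fresh Gumbel vector. By Fact 1, $z^s\sim p$, and $\mathbb E\,g_i^s(z_i^s)$ is the conditional entropy of label $i$ given the preceding labels. These entropies sum to $H(p)$. Averaging over the bits and over $s$ proves the lemma. ∎

## B Proof of Lemma 2 and Associated Lemmas

Let $u_1,\dots,u_{K+1}=s$ be the path to the random leaf. Write $\omega_t=(b_{t,i},g_{t,i})_i$ for the mark of $u_t$, and $B_t$ for the set of nodes that $u_t$ owns. Then

$$\mathbb E\,\ell(z)=\sum_{t=1}^{K+1}\mathbb E\sum_{i\in B_t}g_{t,i}(Y_i).\tag{5}$$

The *history* $\mathcal F_t$ consists of $u_1,\dots,u_t$, their marks, and the labels $Y_i$ for $i\in B_1\cup\dots\cup B_t$. The history $\mathcal F_0$ is empty. The set $A_t=V\setminus(B_1\cup\dots\cup B_{t-1})$ is determined by $\mathcal F_{t-1}$, and $B_t=\{i\in A_t:b_{t,i}=1\}$.

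Let $\pi_{t,i}(a)=\mathbb P(Y_i=a\mid\mathcal F_t)$. For $1\le t\le K$, let $Q$ denote the law of $\omega_t$ and define

$$I_t=H(Y\mid\mathcal F_{t-1})-H(Y\mid\mathcal F_t),$$

$$\rho_{t,i}(a)=\mathbb E\big[\pi_{t,i}(a)^r\mid\mathcal F_{t-1}\big]^{1/r},\qquad S_{t,i}=\sum_a\rho_{t,i}(a).$$

We have $\sum_{t\le K}I_t\le H(Y)$. Since $\pi_{t,i}$ is a martingale in $t$, Jensen's inequality gives $\rho_{t,i}\ge\pi_{t-1,i}$. Hence $S_{t,i}\ge1$, and $\rho_{t,i}(Y_i)>0$ almost surely.

### B.1 The next mark is almost fresh

**Lemma B.1.** *For $t\le K$, we have $I(\omega_t;\mathcal F_{t-1})\le D:=n\log k/M$.*

*Proof.* Condition on the path up to depth $t-1$ and on its marks. Let $C$ be the labels that $z$ gives to the lifted nodes owned along this path. Then $C$ takes at most $k^n$ values. The marks $\omega_v$ of the $M$ children of the path's last vertex are independent with law $Q$, so

$$\sum_vI(\omega_v;C)\le I\big((\omega_v)_v;C\big)\le n\log k.$$

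The child $u_t$ is uniform and independent of $(C,(\omega_v)_v)$. The law of $\omega_t$ given $C$ is therefore the average of the laws of the $\omega_v$ given $C$. By convexity of relative entropy, its expected divergence from $Q$ is at most $n\log k/M$. Averaging over the conditioning proves the claim. ∎

### B.2 Fixing labels uses up entropy

**Lemma B.2.** *For $t\le K$,*

$$\mathbb E\sum_{i\in B_t}\log\frac1{\rho_{t,i}(Y_i)}\le I_t+\frac Dr+\frac{\log k}{r}\,\mathbb E|B_t|.$$

*Proof.* Given $\mathcal F_t$, draw $r$ independent samples $U=(Y^1,\dots,Y^r)$ from the conditional law of $Y$. Then

$$H(U\mid\mathcal F_t)=rH(Y\mid\mathcal F_t),\qquad H(U\mid\mathcal F_{t-1})\le rH(Y\mid\mathcal F_{t-1}).$$

Since $\omega_t$ is part of $\mathcal F_t$, this gives $I(\omega_t;U\mid\mathcal F_{t-1})\le rI_t$. By the chain rule and Lemma B.1,

$$I\big(\omega_t;(\mathcal F_{t-1},U)\big)\le D+rI_t.\tag{6}$$

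For each node define

$$W_i=\sum_{a:\ \rho_{t,i}(a)>0}\frac{\mathbf 1\{Y_i^1=\dots=Y_i^r=a\}}{k\,\rho_{t,i}(a)^r}.$$

Given $\mathcal F_{t-1}$, the event in the numerator has probability $\rho_{t,i}(a)^r$. Thus $\mathbb E[W_i\mid\mathcal F_{t-1}]\le1$.

Apply Fact 2 with $X=(\mathcal F_{t-1},U)$ and

$$\varphi(\omega',X)=\sum_{i\in A_t:\ b'_i=1}\log W_i.$$

The bits are independent under $Q$, so

$$\mathbb E\log\int e^{\varphi}\,dQ=\mathbb E\sum_{i\in A_t}\log(1-\beta+\beta W_i)\le\beta\,\mathbb E\sum_{i\in A_t}(W_i-1)\le0.$$

At the actual mark $\omega_t$, the sum defining $\varphi$ runs over $B_t$. For $i\in B_t$, the label $Y_i$ is part of $\mathcal F_t$, so all $r$ samples have this label at $i$. Therefore

$$\varphi(\omega_t,X)=\sum_{i\in B_t}\Big(r\log\frac1{\rho_{t,i}(Y_i)}-\log k\Big),$$

which is bounded below by $-n\log k$. By Fact 2 and (6), its expectation is at most $D+rI_t$. Dividing by $r$ gives the claim. ∎

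### B.3 Bounding the perturbations

Let $\Gamma_{t,i}=\max_a\{g_{t,i}(a)+\log\rho_{t,i}(a)\}$. It is integrable, because $1/k\le\max_a\rho_{t,i}(a)\le1$.

**Lemma B.3.** *For $t\le K$,*

$$\mathbb E\sum_{i\in B_t}\Gamma_{t,i}\le\frac D\eta+4\eta\beta n+2\beta\sum_{i\in V}\mathbb E(S_{t,i}-1).$$

*Proof.* Apply Fact 2 with $X=\mathcal F_{t-1}$ and

$$\varphi(\omega',X)=\eta\sum_{i\in A_t}b'_i\max_a\{g'_i(a)+\log\rho_{t,i}(a)\}.$$

Since $\eta\le1/2$, Fact 1 gives

$$\log\int e^\varphi\,dQ\le\sum_{i\in A_t}\log\big(1-\beta+\beta S_{t,i}^\eta e^{2\eta^2}\big)\le\beta\sum_{i\in A_t}\big(S_{t,i}^\eta e^{2\eta^2}-1\big).$$

For $S\ge1$ we have $S^\eta\le1+\eta(S-1)$, and $e^{2\eta^2}\le1+4\eta^2\le2$. Each summand on the right is thus at most $4\eta^2+2\eta(S_{t,i}-1)$. This bound is nonnegative, so the sum may be extended to $V$. Using Lemma B.1 and dividing by $\eta$ gives the claim. ∎

**Lemma B.4.** *For every node $i$, we have $\sum_{t\le K}\mathbb E(S_{t,i}-1)\le kK^{1-1/r}$.*

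*Proof.* Let $\Delta_t(a)=\pi_{t,i}(a)-\pi_{t-1,i}(a)$. Since $|\Delta_t(a)|\le1$ and $r\ge2$, Minkowski's inequality gives

$$\rho_{t,i}(a)\le\pi_{t-1,i}(a)+\mathbb E\big[\Delta_t(a)^2\mid\mathcal F_{t-1}\big]^{1/r}.$$

Summing over $a$ and applying Jensen's inequality, we get

$$\mathbb E(S_{t,i}-1)\le\sum_a\big(\mathbb E\,\Delta_t(a)^2\big)^{1/r}.$$

Martingale increments are orthogonal, so their second moments add up to the decrease of the Gini entropy:

$$\sum_{t\le K}\sum_a\mathbb E\,\Delta_t(a)^2=\mathbb E\|\pi_{K,i}\|^2-\|\pi_{0,i}\|^2\le1.$$

This sum has $kK$ terms. By concavity, the sum of their $r$-th roots is at most $(kK)^{1-1/r}\le kK^{1-1/r}$. ∎

### B.4 Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** For $t\le K$ and $i\in B_t$,

$$g_{t,i}(Y_i)\le\Gamma_{t,i}+\log\frac1{\rho_{t,i}(Y_i)}.$$

At the last level, bound $g_{K+1,i}(Y_i)$ by $\max_ag_{K+1,i}(a)$. This maximum has mean $\log k$ and is independent of the event $i\in B_{K+1}$, whose probability is $(1-\beta)^K\le e^{-\Lambda}$.

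Insert these bounds in (5), apply Lemmas B.2–B.4, and use $\sum_t|B_t|=n$ and $\beta K=\Lambda$. We obtain

$$\frac{\mathbb E\,\ell(z)-H(Y)}{n}\le\frac{\log k}{r}+\frac{K\log k}{M}\Big(\frac1r+\frac1\eta\Big)+4\eta\Lambda+2k\Lambda K^{-1/r}+e^{-\Lambda}\log k.$$

By the choice of parameters in Section 4.1, each of the five terms is at most $\varepsilon/5$. ∎

**Proof of Theorem 1.** Lemma 1 with $p=p_\theta$ gives

$$\mathbb E\hat F(\theta)\ge\mathbb E_{p_\theta}\theta+H(p_\theta)=F(\theta).$$

Now let $z$ be a maximizer and $q$ its output law. Lemma 2 and (1) give

$$\mathbb E\hat F(\theta)=\mathbb E_q\theta+\mathbb E\,\ell(z)\le F(\theta)-\mathrm{KL}(q\|p_\theta)+\varepsilon n.$$

Together these prove both claims. ∎

## C Proofs of the Approximation Guarantees

**Proof of Theorem 2.** We may assume that $\varepsilon\le1$ is rational. Build the lift with accuracy $\varepsilon'=\varepsilon/4$.

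*Finite precision.* Generate each Gumbel entry from a uniform variable, and replace it by a rational function of finitely many binary digits of that variable. For fixed $k$ and $\varepsilon$, a fixed number of digits ensures $\mathbb E\|g-\tilde g\|_\infty\le\varepsilon'/16$. The resulting loss $\tilde\ell$ has error $e=\max_z|\ell(z)-\tilde\ell(z)|$ with $\mathbb E\,e\le\varepsilon'n/16$. The bits and the leaf can be sampled exactly, because $K$ and $M$ are powers of two. The pair $(\bar\theta+\tilde\ell,\ \bar\theta'+\tilde\ell)$ is an instance of the same family.

*1 implies 2.* Run the solver on this instance with $\delta=\varepsilon'n$. Its labeling $z$ satisfies

$$\mathbb E\,\theta'(Y)+\mathbb E\,\ell(z)\ge\mathbb E\hat F(\theta)-\varepsilon'n-2\,\mathbb E\,e\ge F(\theta)-2\varepsilon'n.$$

By Lemma 2, $\mathbb E\,\ell(z)\le H(Y)+\varepsilon'n$, and statement 2 follows.

*2 implies 1.* Take $\varepsilon\le1$, and multiply all weights and node potentials by $B=n(1+k)/\delta$. Since $F(B\theta)\ge B\max\theta$ and $H(Y)\le n\log k$, the output satisfies $\mathbb E\,\theta'(Y)\ge\max\theta-\delta$.

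*Estimating the value.* Labeling all copies alike shows that $\max\bar\theta=\max\theta$. Hence

$$|\hat F(\theta)-\max\theta|\le\frac1T\sum_s\sum_i\|g_i^s\|_\infty.$$

As $\mathbb E\|g_i^s\|_\infty^2\le k\pi^2/6$, the variance of $\hat F(\theta)$ is at most $2kn^2$. The same holds for $\theta'$.

Run the value algorithm on $\lceil32k/\varepsilon'^2\rceil$ independent lifts and average the answers. Each answer lies in $[\hat F(\theta)-e,\ \hat F(\theta')+e]$. By Chebyshev's and Markov's inequalities, each of the following events has probability at least $15/16$:

- the average of $\hat F(\theta)$ is within $\varepsilon'n$ of its mean;
- the average of $\hat F(\theta')$ is within $\varepsilon'n$ of its mean;
- the average of $e$ is at most $\varepsilon'n$.

On their intersection, Theorem 1 places the result in $[F(\theta)-2\varepsilon'n,\ F(\theta')+3\varepsilon'n]$. ∎

**Proof of Proposition 1.** For $\mu\in\mathcal M$, apply Lemma 1 to the maximum entropy distribution with marginals $\mu$, and view the labeling as a point of $\tilde{\mathcal L}$. This gives $H_{\rm Lift}(\mu)\ge H_{\rm Shannon}(\mu)$.

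Now let $\mu\in\mathcal L$, and let $\nu$ satisfy $\mathbb E\,\bar\nu=\mu$. The lift carries costs from the same set, so $\nu$ can be rounded to a labeling $z$ with factor $\kappa$. The admissible laws of $z$ form a polytope, from which one can be selected measurably.

Rounding preserves node marginals, so $\mathbb E\,\ell(z)=\mathbb E\,\ell(\nu)$. The output law $q$ has $q_i=\mu_i$ and $\mathbb E_qd_c\le\kappa\langle d_c,\mu_c\rangle$. By Lemma 2, $H(q)\ge\mathbb E\,\ell(\nu)-\varepsilon n$. Letting $\mathbb E\,\ell(\nu)$ approach its supremum and taking a limit point of the laws $q$ proves the second claim.

For this $q$, identity (1) gives

$$\langle\theta,\mu\rangle+H_{\rm Lift}(\mu)\le\mathbb E_q\theta^\kappa+H(q)+\varepsilon n\le F(\theta^\kappa)+\varepsilon n.$$

Maximizing over $\mu$ gives the upper bound on $\mathbb E\hat F_{\mathcal L}$. The lower bound follows from $\hat F_{\mathcal L}\ge\hat F$ and Theorem 1. ∎

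**Proof of Corollary 1.** Solve the linear program over $\mathcal L$ and round its solution. The labeling satisfies

$$\max\theta^\kappa\ge\mathbb E\,\theta^\kappa(y)\ge\max_{\mu\in\mathcal L}\langle\theta,\mu\rangle\ge\max\theta.$$

Both algorithmic claims now follow from Theorem 2.

For hardness, recall that uniform metric labeling minimizes

$$\mathrm{cost}(y)=\sum_ia_i(y_i)+\sum_{ij}J_{ij}\mathbf 1\{y_i\ne y_j\},\qquad a_i\ge0.$$

Under the Unique Games Conjecture, it is NP-hard to approximate this problem within any factor below the integrality gap of its local polytope relaxation (Manokaran et al., 2008). With $k$ labels, that gap is at least $2-2/k$ (Kleinberg and Tardos, 2002).

Take $h_i=-a_i$, so that $\mathrm{cost}(y)\le-\kappa\,\theta^\kappa(y)$. By the scaling argument in Theorem 2, which works for any fixed $\varepsilon$, a sampler with factor $\kappa$ yields expected cost at most $\kappa(\mathrm{OPT}+\delta)$.

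Scale the data to integers. The case $\mathrm{OPT}=0$ is solved by checking each connected component. Otherwise $\mathrm{OPT}\ge1$. If $\kappa<2-2/k$, a small $\delta$ and the best of several runs then give a ratio below $2-2/k$ with high probability, by Markov's inequality. This contradicts the assumptions. ∎

## D Proof of Theorem 3

Let $L_j(w)$ be the $j$-th fraction in (4), in the exact or the relaxed version, and let $\bar L(w)=\mathbb E\,L_1(w)$. Each $L_j$ is a maximum of affine functions whose gradients have norm at most $R$. It is therefore convex and $R$-Lipschitz.

We use the stability argument of Bousquet and Elisseeff (2002). Replacing lift $j$ by an independent one changes the objective (4) by a $2R/N$-Lipschitz function. By $\lambda$-strong convexity, the minimizer moves by at most $2R/(\lambda N)$. The new minimizer has the law of $\hat w$ and is independent of $L_j$, so

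$$\mathbb E\,\bar L(\hat w)\le\mathbb E\,L_j(\hat w)+\frac{2R^2}{\lambda N}.$$

Theorem 1 and $\hat F_{\mathcal L}\ge\hat F$ give $P(w)\le\bar L(w)+\frac\lambda2\|w\|^2$ for all $w$. Averaging over $j$ and using the optimality of $\hat w$, we obtain, for every fixed $w'\in\mathcal W$,

$$\mathbb E\,P(\hat w)\le\bar L(w')+\frac\lambda2\|w'\|^2+\frac{2R^2}{\lambda N}.\tag{7}$$

For (a), Theorem 1 bounds the first two terms on the right by $P(w')+\varepsilon$.

For (b), take $w'=(w_1,\kappa w_2)$, so that $\theta_{w'}^\kappa=\theta_w$. Proposition 1 gives

$$\bar L(w')\le\frac{F(\theta_w)-\theta_{w'}(y^\star)}{n}+\varepsilon=\frac{F(\theta_w)-\theta_w(y^\star)}{n}+\frac{\kappa-1}{n}\sum_{|c|\ge2}\langle w_2,\psi_c\rangle d_c(y_c^\star)+\varepsilon.$$

Substituting in (7) proves (b).

Finally, Gini terms of total weight at most $\varepsilon n$ increase each $L_j$ by an amount in $[0,\varepsilon]$, and they preserve its convexity and Lipschitz constant. The same proof then gives the bound with $2\varepsilon$. ∎
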